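# To Each Norm, How Many Datasets?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study when a single norm accounts for the interpolating solutions of many over-parameterized regression problems. Vaswani et al. showed that every interpolating solution minimizes some quadratic norm, but their norm changes with the dataset. We consider $m$ independent Gaussian datasets of $n$ points, each with a prescribed solution. For arbitrary solutions in general position, in any dimension and for any feature covariance, we prove that one quadratic norm explains about $4n/3$ datasets and that one general norm explains about $2^{n/2}$. Both thresholds are sharp, and randomly initialized gradient descent in high dimension attains them. Past the second threshold, no convex regularizer explains its outputs. We also show that, on isotropic random tasks, every optimizer with bounded test error minimizes one norm across exponentially many datasets. For linear classification, two datasets already suffice to rule out every norm.

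## 1 Introduction

An over-parameterized model can fit its training data in many ways, and the optimizer decides which fit is returned. This choice is usually described by a norm that the optimizer implicitly minimizes [1]. Such descriptions can fail, as has been shown on purpose-built instances [2, 3, 4].

Vaswani et al. [5] approached the matter from the other side. Given a dataset and any interpolating solution, they construct a quadratic norm that this solution minimizes. Equivalently, they construct a matrix $P$ for which preconditioned gradient descent (PGD), started at zero, returns that solution.

Their norm is fitted to one dataset, whereas a description of an optimizer should hold across datasets. We therefore ask: *how many datasets can share one such norm?* The answer tells us how many experiments are needed before the existence of a common norm carries any information. It also tells us on how many benchmark tasks a preconditioner can be tuned to zero test error.

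### 1.1 Background and Contributions

We treat regression in Section 2 and classification in Section 3. Proofs are in the supplementary material.

**Quadratic norms:** Lemma 1 of [5] handles one dataset. Linear algebra of the kind used for multiple secant equations [6] reaches $n$ datasets. In Section 2.1 we prove that the threshold is $4n/3$. It does not grow with the dimension $d$, although the norm has $d(d+1)/2$ parameters.

The closest phase transition is that of ellipsoid fitting, recently established in [7, 8, 9]. There, each random point imposes one scalar equation on a positive semidefinite matrix. Here the points are arbitrary and each imposes a random subspace constraint. We use statistical dimension [10] and the block form [12, 13] of Gordon's inequality [11]. The new step is a bound that holds for every geometry of the solutions.

**General norms:** A vertex of a vertex-transitive polytope with $m$ vertices can be recovered from $O(\log m)$ Gaussian measurements [14], and [15, 16] optimize a regularizer for a signal model. Our norm is chosen after seeing the data, as a utility is in revealed-preference theory [17]. In Section 2.2 we prove that it fails to exist with probability at most $m2^{-n/2}$, with no symmetry assumption. We also prove that the base $\sqrt2$ is optimal, even among quasi-convex regularizers.

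**Arbitrary optimizers:** In Section 2.3 the solutions may depend on their datasets in any way. A quadratic norm always explains $n$ datasets. If the outputs have Euclidean norm at most $\sigma$, a general norm explains $\exp(cn/\sigma^2)$ datasets. Only the constant $c$ can be improved.

**Linear classification:** Lemma 2 of [5] represents any separating classifier as a maximum-margin solution. In Section 3 we show that this typically fails for two datasets.

## 2 Over-parameterized linear regression

Let $2\le n<d$ and $m\ge2$. The matrices $X_1,\dots,X_m\in\mathbb R^{n\times d}$ have independent $\mathcal N(0,\Sigma)$ rows, with $\Sigma\succ0$. Dataset $j$ comes with a solution $w_j$ and labels $y_j=X_jw_j$. A function $R$ **explains** the datasets if, for every $j$,
$$w_j\ \text{ is the unique minimizer of }R(w)\ \text{ subject to }X_jw=y_j .$$
We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\operatorname{sym}A=(A+A^\top)/2$. The projection onto a closed convex cone $C$ is $\Pi_C$.

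In Propositions 1–3 the solutions are fixed. By conditioning, the results also cover random solutions that are independent of the features. There are two natural examples.

- The $w_j$ are the true data-generating vectors. An explaining norm then has zero test error on every task.
- The $w_j$ are outputs of **randomly initialized gradient descent at scale $\sigma=1$**, defined next.

Let $\Sigma=I$ and $y_j=X_jw_j^*$. Draw the true vectors $w_j^*\sim\mathcal N(0,I/d)$ and the initializations $w_j^0\sim\mathcal N(0,\sigma^2I/d)$ independently. Let $\pi_j$ project onto the row space $V_j$ of $X_j$. Gradient descent (GD) with a small step-size converges to
$$w_j=\pi_jw_j^*+(I-\pi_j)w_j^0. \tag{1}$$
For $\sigma=1$, the law of $w_j$ given $X_j$ is $\mathcal N(0,I/d)$, so the two are independent. This is the sample-then-optimize identity [18].

### 2.1 Quadratic norms

Set
$$r=\min(m,d),\qquad \nu=r-\frac{r(r+1)}{4m}\ \le\ \frac{3m-1}{4}.$$

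**Proposition 1.** *Suppose that every $r$ of the solutions are linearly independent. If $t>0$ and*
$$\sqrt{n-1}>\sqrt{\nu+1}+3t,$$
*then a quadratic norm explains the datasets with probability at least $1-3me^{-t^2/2}$.*

The hardest solutions are orthonormal when $m\le d$, and form a tight frame when $m>d$.

**Proposition 2.** *Let $\Sigma=I$ and $n<r$. Suppose that $w_j=Bf_j$, where the $f_j\in\mathbb R^r$ are unit vectors with $\sum_jf_jf_j^\top=\frac mrI$, and $\|(B^\top B)^{-1/2}-I\|_{\rm op}\le\beta$. If $t>0$ and*
$$\sqrt{r-n-1}>\sqrt{r-\nu}+3t+\beta(2\sqrt r+t),$$
*then no quadratic norm explains the datasets, with probability at least $1-4me^{-t^2/2}$.*

Take $t=2\sqrt{\log n}$. For a suitable constant $K$, one preconditioner reproduces any $4n/3-K\sqrt{n\log n}$ solutions in general position with high probability. No preconditioner reproduces $4n/3+K\sqrt{n\log n}$ orthonormal ones.

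If instead $n/d$ tends to a limit in $(3/4,1)$, the threshold is $(1+o(1))\,d^2/(4(d-n))$. This is again optimal, since unit-norm tight frames in general position exist [19].

A heuristic count suggests the constant. For $m\le d$, the Gram matrix of the solutions in the unknown inner product must satisfy $m(m-n)$ equations. The positive semidefinite cone has statistical dimension about $m^2/4$, and the two numbers agree at $m=4n/3$.

This count averages over datasets, so it cannot exclude an over-constrained subfamily. The next lemma does so. It uses the freedom to rescale each solution, in the spirit of Forster's rescaling [20].

**Lemma 1.** *Let $w_1,\dots,w_m\in\mathbb R^r$, with every $r$ of them linearly independent. For $a\in(0,\infty)^m$, let*
$$C(a)=\Big\{Z=(z_1,\dots,z_m)\in\mathbb R^{r\times m}:\ \sum_ja_j\operatorname{sym}(z_jw_j^\top)\succeq0\Big\}.$$
*Let $H\in\mathbb R^{r\times m}$ be standard Gaussian. For some $a$, every column of $\Pi_{C(a)}H$ has expected squared norm at most $\nu+1$.*

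### 2.2 General norms

Dropping the quadratic form makes the threshold exponential.

**Proposition 3.** *If every two of the solutions are linearly independent, then a norm explains the datasets with probability at least $1-m2^{-n/2}$.*

The unit ball will essentially be the convex hull of points $\pm c_jw_j$. The difficulty is that the weights $c_j$ depend on all the datasets. We take them from a nonlinear eigenvector. Once all datasets but one are fixed, the possible normal cones at the remaining solution turn out to be nested. The following inequality then applies.

**Lemma 2.** *Let $\mathcal L$ be a family of convex subsets of $\mathbb R^d$ that is totally ordered by inclusion. Let $x_1,\dots,x_n,g$ be independent standard Gaussian vectors. Provided the event is measurable,*
$$\mathbb P\big(\exists L\in\mathcal L:\ g\in L,\ \ L\cap\operatorname{span}(x_1,\dots,x_n)=\emptyset\big)\le\tfrac12\,2^{-n/2}.$$

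The converse to Proposition 3 holds for all quasi-convex functions, that is, functions with convex sublevel sets.

**Proposition 4.** *Fix $\sigma,\varepsilon>0$, let the solutions be given by (1), and let $n\to\infty$ with $d/n\to\infty$. If*
$$m\ge(1+\sigma^{-2})^{(1+\varepsilon)n/2},$$
*then with probability tending to one no quasi-convex function explains the datasets.*

Together, these results locate both transitions for a standard optimizer.

**Corollary 1.** *Consider randomly initialized GD at scale $\sigma=1$, with $n\to\infty$ and $d/n\to\infty$. For fixed $\varepsilon>0$, the following hold with probability tending to one.*

| Class | Some member explains the outputs if | No member does if |
|---|---|---|
| Quadratic norms | $m\le(4/3-\varepsilon)n$ | $m\ge(4/3+\varepsilon)n$ |
| Norms, or quasi-convex functions | $m\le2^{(1-\varepsilon)n/2}$ | $m\ge2^{(1+\varepsilon)n/2}$ |

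### 2.3 Arbitrary optimizers

The output of a method such as Adagrad need not be independent of its features. We now allow any dependence on the method's own dataset.

**Proposition 5.** *Let $\Sigma=I$ and $y_j=X_jw_j^*$, with independent $w_j^*\sim\mathcal N(0,I/d)$. Let $w_j$ be any interpolating solution computed from $(X_j,y_j)$ and fresh randomness.*

1. *If $m\le n$, a quadratic norm explains the datasets almost surely.*
2. *If $m=n+1$ and the solutions are given by (1), the probability that any norm explains the datasets tends to zero as $\sigma\to\infty$.*
3. *There are universal $c,K>0$ such that, for $\sigma\ge1$,*
$$\mathbb P\big(\max_j\|w_j\|\le\sigma\text{ and no norm explains the datasets}\big)\le Km^2e^{-cn/\sigma^2}.$$

The test error is $\|w_j-w_j^*\|^2$, and $\|w_j^*\|$ concentrates at $1$. Bounded test error therefore forces a common norm on exponentially many datasets, whatever the optimizer does.

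The outputs (1) have norm $\sigma+o(1)$ when $d/n\to\infty$, and $(1+\sigma^{-2})^{n/2}\le e^{n/(2\sigma^2)}$. Proposition 4 thus shows that the order $n/\sigma^2$ of the exponent is optimal.

## 3 Linear classification

Let $\Sigma=I$, with no relation assumed between $n$ and $d$. Label each point $x$ of dataset $j$ by $\operatorname{sign}\langle w_j,x\rangle$, and multiply the point by its label. A norm $N$ explains dataset $j$ if $w_j$ maximizes the margin $\min_x\langle w,x\rangle/N(w)$ on it.

**Proposition 6.** *Let $w_1,w_2$ be fixed unit vectors at angle $\theta\in(0,\pi)$. The probability that one norm explains both datasets is at most $2/(n\sin\theta)$.*

In regression, any vector of the $n$-dimensional data span may certify optimality. A prescribed classifier has a single support vector, which fixes the certificate up to scale.

## 4 Conclusion

A common quadratic norm on fewer than about $4n/3$ Gaussian datasets, or a common norm on far fewer than $2^{n/2}$, exists even for solutions chosen with no regard to the data. Its existence is therefore no evidence of implicit regularization. Both limits are attained by randomly initialized GD. Our sharp thresholds concern Gaussian features and solutions independent of them. For Adagrad and Adam we prove only the guarantees of Proposition 5, and we leave their exact thresholds open.

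## References

[1] S. Gunasekar, J. Lee, D. Soudry, N. Srebro. Characterizing implicit bias in terms of optimization geometry. ICML, 2018.

[2] N. Razin, N. Cohen. Implicit regularization in deep learning may not be explainable by norms. NeurIPS, 2020.

[3] A. Dauber, M. Feder, T. Koren, R. Livni. Can implicit bias explain generalization? Stochastic convex optimization as a case study. NeurIPS, 2020.

[4] G. Vardi, O. Shamir. Implicit regularization in ReLU networks with the square loss. COLT, 2021.

[5] S. Vaswani, R. Babanezhad, J. Gallego, A. Mishkin, S. Lacoste-Julien, N. Le Roux. To each optimizer a norm, to each norm its generalization. arXiv:2006.06821.

[6] R. Schnabel. Quasi-Newton methods using multiple secant equations. Technical report, University of Colorado, 1983.

[7] T. Misiakiewicz, G. Wen. The sharp SAT/UNSAT phase transition in random ellipsoid fitting. arXiv:2608.10184.

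[8] S. de la Cerda, A. Potechin, M. Tulsiani, J. Xu. Sharp phase transition for ellipsoid fitting. arXiv:2608.12415.

[9] F. Koehler, Y. Sohn. Universality and sharp thresholds for ellipsoid fitting. arXiv:2608.27372.

[10] D. Amelunxen, M. Lotz, M. McCoy, J. Tropp. Living on the edge: phase transitions in convex programs with random data. Information and Inference, 2014.

[11] Y. Gordon. Some inequalities for Gaussian processes and applications. Israel J. Math., 1985.

[12] O. Dhifallah, Y. Lu. On the inherent regularization effects of noise injection during training. ICML, 2021.

[13] D. Akhtiamov, D. Bosch, R. Ghane, K. N. Varma, B. Hassibi. A novel Gaussian min-max theorem and its applications. arXiv:2402.07356.

[14] V. Chandrasekaran, B. Recht, P. Parrilo, A. Willsky. The convex geometry of linear inverse problems. Found. Comput. Math., 2012.

[15] Y. Traonmilin, R. Gribonval, S. Vaiter. A theory of optimal convex regularization for low-dimensional recovery. arXiv:2112.03540.

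[16] O. Leong, E. O'Reilly, Y. S. Soh, V. Chandrasekaran. Optimal regularization for a data source. arXiv:2212.13597.

[17] S. Afriat. The construction of utility functions from expenditure data. International Economic Review, 1967.

[18] A. Matthews, J. Hron, R. Turner, Z. Ghahramani. Sample-then-optimize posterior sampling for Bayesian linear models. NeurIPS Workshop on Advances in Approximate Bayesian Inference, 2017.

[19] M. Püschel, J. Kovačević. Real, tight frames with maximal robustness to erasures. Data Compression Conference, 2005.

[20] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.

[21] K. Böröczky, Á. Sagmeister. The isodiametric problem on the sphere and in the hyperbolic space. Acta Math. Hungar., 2020; arXiv:1812.09753.

[22] B. Lemmens, R. Nussbaum. *Nonlinear Perron–Frobenius Theory.* Cambridge University Press, 2012.

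[23] M. Dyer, Z. Füredi, C. McDiarmid. Volumes spanned by random points in the hypercube. Random Structures & Algorithms, 1992.

---

# Supplementary material

**Organization of the Appendix**

- A: Main proofs for linear regression.
- B: Main proofs for linear classification.
- C: Additional proofs for linear regression. These cover optimality certificates (Lemma 3), a Gaussian comparison (Lemma 4) and a dimension bound (Lemma 5).

The substitution $w\mapsto\Sigma^{1/2}w$, $X_j\mapsto X_j\Sigma^{-1/2}$ preserves linear independence and each class of regularizers. We therefore take $\Sigma=I$ throughout.

For a closed convex cone $C$ and a standard Gaussian $H$, write $D(C)=\mathbb E\|\Pi_CH\|^2$. This statistical dimension is monotone under inclusion, is additive over orthogonal sums, and equals the dimension for a subspace. A cone and its polar have statistical dimensions that sum to the ambient dimension [10]. We also use
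$$\langle H,Z\rangle\le\langle\Pi_CH,Z\rangle\qquad(Z\in C). \tag{2}$$

## A Main proofs for linear regression

### A.1 Proof of Lemma 1

Let $e_j(a)$ be the expected squared norm of column $j$ of $\Pi_{C(a)}H$. Since $C(a)=C(\mathbf 1)\operatorname{diag}(a)^{-1}$, the projection is continuous in $a>0$. It is bounded by $\|H\|$, so each $e_j$ is continuous.

**Step 1: behavior at the boundary.** We claim that if positive vectors $a^k$ converge to a vector $a$ with support $S\neq\emptyset$, then
$$\limsup_k\sum_{j\in S}e_j(a^k)\le|S|\,\nu. \tag{3}$$

Fix $H$ and let $Z^k=\Pi_{C(a^k)}H$. Let $Q$ be the orthogonal projector onto $\{w_j:j\in S\}^\perp$, and set
$$E^k=\sum_{j\notin S}a^k_j\operatorname{sym}(z_j^kw_j^\top).$$
Then $E^k\to0$. Multiplying the inequality that defines $C(a^k)$ by $Q$ on both sides gives $QE^kQ\succeq0$. Moreover,
$$E^k-QE^kQ=\operatorname{sym}\big((I+Q)E^k(I-Q)\big),$$
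and $I-Q=\sum_{j\in S}b_jw_j^\top$ for some fixed vectors $b_j$. For $j\in S$, the vectors $u_j^k=-(I+Q)E^kb_j/a_j^k$ therefore tend to zero and satisfy
$$\sum_{j\in S}a_j^k\operatorname{sym}(u^k_jw_j^\top)+E^k=QE^kQ\succeq0 .$$
So the matrix $U^k$ with columns $u_j^k$ on $S$ and $z_j^k$ off $S$ lies in $C(a^k)$.

The projection inequality $\langle H-Z^k,Z^k-U^k\rangle\ge0$ now gives
$$\langle H_S-Z^k_S,\,Z^k_S\rangle\ge-o(1),$$
where the subscript selects the columns in $S$. Every limit point $Z_S$ of $Z_S^k$ belongs to
$$C_S=\Big\{(z_j)_{j\in S}:\sum_{j\in S}a_j\operatorname{sym}(z_jw_j^\top)\succeq0\Big\}$$
and satisfies $\|Z_S\|^2\le\langle H_S,Z_S\rangle$. By (2), $\|Z_S\|\le\|\Pi_{C_S}H_S\|$.

The reverse Fatou lemma bounds the left side of (3) by $D(C_S)$. The vectors $(a_jw_j)_{j\in S}$ have rank $\min(|S|,r)\ge|S|r/m$. Lemma 5 gives $D(C_S)\le|S|\nu$, which proves (3).

**Step 2: balancing.** For $k\ge2$, apply Brouwer's theorem on $[1/k,1]^m$ to the map that sends $a_j$ to $a_j+e_j(a)-\nu-1$, clipped to $[1/k,1]$. A fixed point $a^k$ satisfies
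$$a_j^k<1\ \Rightarrow\ e_j(a^k)\le\nu+1,\qquad a^k_j>1/k\ \Rightarrow\ e_j(a^k)\ge\nu+1 .$$
If some $a^k$ has all coordinates below $1$, we are done. Otherwise a subsequence converges to a vector with nonempty support $S$. Along it, eventually $e_j(a^k)\ge\nu+1$ for all $j\in S$. This contradicts (3). ∎

### A.2 Proof of Proposition 1

Suppose that no quadratic norm explains the datasets. By Lemma 3(a), the subspace
$$\{M=M^\top:\ Mw_j\in V_j\text{ for all }j\}$$
misses the open positive definite cone. By separation, its orthogonal complement contains a nonzero $A\succeq0$. Such a matrix has the form
$$A=\sum_j\operatorname{sym}(z_jw_j^\top),\qquad z_j\in\ker X_j .$$

Every $z_j$ lies in the span $U$ of the solutions. This is trivial if $m\ge d$. If $m<d$, take $u\perp U$. Then $u^\top Au=0$, and so $0=2Au=\sum_j\langle z_j,u\rangle w_j$. Linear independence gives $\langle z_j,u\rangle=0$ for all $j$.

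Identify $U$ isometrically with $\mathbb R^r$. The restrictions $\Gamma_j$ of $X_j$ to $U$ are independent standard Gaussian $n\times r$ matrices. Take $a$ from Lemma 1, and note that it depends only on the solutions.

The matrix with columns $z_j/a_j$ is a nonzero element of $C(a)$, and $\Gamma_j$ annihilates its $j$th column for every $j$. By Lemma 4 with $q=n$ and $\omega=\sqrt{\nu+1}$, such an element exists with probability at most $3me^{-t^2/2}$. ∎

### A.3 Proof of Proposition 2

Let $F=\sqrt{r/m}\,(f_1,\dots,f_m)$, so that $FF^\top=I$. Let $C=\{GF:G\succeq0\}$. The map $G\mapsto GF$ is an isometry, so
$$\Pi_CH=A_+F,\qquad A=\operatorname{sym}(HF^\top),$$
where $A_+$ is the positive part of $A$.

The matrix $A$ is standard Gaussian in the space of symmetric matrices. Its invariance under sign change and orthogonal conjugation gives $\mathbb EA_+^2=\frac{r+1}4I$. Each column of $\Pi_CH$ therefore has expected squared norm $r(r+1)/(4m)=r-\nu$.

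Write $J=(B^\top B)^{-1/2}$, so that $BJ$ has orthonormal columns. The row spaces of the matrices $X_jBJ$ are independent uniform $n$-dimensional subspaces of $\mathbb R^r$. We may realize them as $\ker\Gamma_j$, with independent standard Gaussian $\Gamma_j\in\mathbb R^{(r-n)\times r}$. With probability at least $1-me^{-t^2/2}$, all of these satisfy $\|\Gamma_j\|_{\rm op}\le2\sqrt r+t$.

Suppose that $M\succ0$ and $Mw_j\in V_j$ for all $j$. The vectors $z_j=B^\top MBf_j$ form a nonzero element of $C$, and $Jz_j=(BJ)^\top Mw_j\in\ker\Gamma_j$. Hence
$$\|\Gamma_jz_j\|=\|\Gamma_j(I-J)z_j\|\le\beta(2\sqrt r+t)\|z_j\|.$$
Summing over $j$ contradicts the conclusion of Lemma 4 with $q=r-n$ and $\omega=\sqrt{r-\nu}$. That conclusion fails with probability at most $3me^{-t^2/2}$. ∎

### A.4 Proof of Lemma 2

We use the spherical isodiametric inequality [21, Theorem 1.2]: a measurable subset of $S^n$ with geodesic diameter at most $\pi/2$ has measure at most that of a cap of radius $\pi/4$.

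Write the matrix $(x_1,\dots,x_n,g)$ as $\Gamma O$. Here $\Gamma$ is standard Gaussian and $O$ is an independent Haar orthogonal matrix of size $n+1$. The last column $e$ of $O$ is uniform on $S^n$. We have $g=\Gamma e$ and $\operatorname{span}(x_1,\dots,x_n)=\Gamma(e^\perp)$.

Fix $\Gamma$, and let $\mathcal A\subset S^n$ be the set of $e$ for which the event holds. Take $e,e'\in\mathcal A$, witnessed by $L,L'$. By symmetry we may assume $L'\subset L$. The preimage $\Gamma^{-1}(L)$ is convex, contains $e$ and $e'$, and misses the hyperplane $e^\perp$. Therefore $\langle e,e'\rangle>0$.

Thus $\mathcal A$ has diameter at most $\pi/2$. With independent $\gamma\sim\mathcal N(0,1)$ and $\xi\sim\mathcal N(0,I_n)$, its normalized measure is at most
$$\mathbb P(\gamma\ge\|\xi\|)\le\tfrac12\,\mathbb Ee^{-\|\xi\|^2/2}=\tfrac12\,2^{-n/2}.\qquad∎$$

### A.5 Proof of Proposition 3

**Step 1: an eigenvector of weights.** Almost surely $X_jw_j\ne0$ for all $j$. Fix $\delta>0$. For nonzero $c\in[0,\infty)^m$, define
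$$N_j(c,v)=\max_{i\ne j}c_i|\langle w_i,v\rangle|+\delta\|c\|_1\|v\|,$$
$$T_j(c)=\min\{N_j(c,v):v\in V_j,\ \langle w_j,v\rangle=1\}.$$

The term containing $\delta$ makes the minimum attained, and makes $T_j$ positive and continuous. It also makes $T_j$ strictly increasing: if $c'\le c$ and $c'\neq c$, then $T_j(c')<T_j(c)$. Finally, $T_j$ is homogeneous of degree one and depends on no feature matrix other than $X_j$.

We argue as in nonlinear Perron–Frobenius theory [22]. Brouwer's theorem, applied to $c\mapsto T(c)/\|T(c)\|_1$ on the simplex, gives $c>0$ and $\lambda>0$ with
$$T(c)=\lambda c,\qquad\|c\|_1=1. \tag{4}$$
If $\lambda<1$, the minimizers that define the $T_j(c)$ satisfy Lemma 3(b). So on the event $\mathcal F$ that no norm explains the datasets, we have $\lambda\ge1$.

**Step 2: nested cones.** Define the convex sets
$$L_j(c,\lambda)=\{v:\ N_j(c,v)<\lambda c_j\langle w_j,v\rangle\}.$$
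They are unchanged when $c$ is rescaled. If $T_j(c)=\lambda c_j$, then $L_j(c,\lambda)\cap V_j=\emptyset$ by the definition of $T_j$.

Let $\mathcal L_j$ consist of all $L_j(c,\lambda)$ with
$$c>0,\qquad c_j=1,\qquad T_i(c)=\lambda c_i\ \text{ for all }i\ne j.$$
This family does not depend on $X_j$.

It is also totally ordered. Take two such pairs $(c,\lambda)$ and $(c',\lambda')$ with $\lambda\le\lambda'$. Suppose that $\theta=\max_ic_i'/c_i$ exceeds $1$. The maximum is then attained at some $i\ne j$. We have $c'\le\theta c$, with strict inequality in coordinate $j$. Hence
$$\lambda'c'_i=T_i(c')<T_i(\theta c)=\theta\lambda c_i=\lambda c'_i,$$
which is impossible. So $c'\le c$, and therefore $L_j(c,\lambda)\subset L_j(c',\lambda')$.

Let $g$ be an independent standard Gaussian vector. Let $\mathcal E_j$ be the event that some $L\in\mathcal L_j$ misses $V_j$ and contains $g$ or $-g$. This event is semialgebraic, hence measurable. Conditioning on $(X_i)_{i\ne j}$ and applying Lemma 2 to each sign gives
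$$\mathbb P(\mathcal E_j)\le2^{-n/2}.$$

**Step 3: the cones nearly cover the space.** Let $\Delta(c,g)$ be the gap between the largest and the second largest of the numbers $c_i|\langle w_i,g\rangle|$.

Suppose that $\mathcal F$ holds, and take $(c,\lambda)$ from (4). If $\Delta(c,g)>\delta\|g\|$, the index $j$ of the largest number satisfies
$$N_j(c,g)<c_j|\langle w_j,g\rangle|\le\lambda c_j|\langle w_j,g\rangle|.$$
Then $\mathcal E_j$ holds. Consequently
$$(1-\eta(\delta))\,\mathbb P(\mathcal F)\le m2^{-n/2},\qquad \eta(\delta)=\sup_{c\ge0,\ \|c\|_1=1}\mathbb P\big(\Delta(c,g)\le\delta\|g\|\big).$$

It remains to show that $\eta(\delta)\to0$ as $\delta\to0$. Otherwise, compactness of the simplex and the reverse Fatou lemma give a $c$ in the simplex with $\mathbb P(\Delta(c,g)=0)>0$. But the largest number is almost surely positive. A tie then requires $\langle c_iw_i\pm c_kw_k,g\rangle=0$ for some $i\neq k$ with $c_i,c_k>0$. This has probability zero because $w_i$ and $w_k$ are linearly independent. ∎

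### A.6 Proof of Proposition 4

Discarding datasets only makes them easier to explain. We may therefore take $m=\lceil(1+\sigma^{-2})^{(1+\varepsilon)n/2}\rceil=e^{O(n)}$.

Rotating the features, the true vector and the initialization of one task preserves their joint law. It fixes $y_i$ and rotates $w_i$. So the direction $\hat w_i=w_i/\|w_i\|$ is uniform on the sphere and independent of $(y_i,\|w_i\|)$. Also, $d\|w_i\|^2$ is distributed as $\chi_n^2+\sigma^2\chi^2_{d-n}$.

Put $\rho=(n/d)^{1/4}=o(1)$. By Gaussian concentration, each of the bounds
$$\big|\|w_i\|-\sigma\big|=O(\rho),\qquad s_{\min}(X_i)\ge(1-2\rho)\sqrt d,\qquad|\langle\hat w_i,\hat w_k\rangle|\le\rho\quad(i\ne k) \tag{5}$$
fails with probability $e^{-\Omega(\sqrt{nd})}$. Here $s_{\min}$ is the $n$th singular value. Since $\sqrt{nd}/n\to\infty$, all these bounds hold simultaneously with probability tending to one.

**Step 1: datasets with small labels.** Let
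$$b=\frac{\sigma^2}{1+\sigma^2},\qquad S=\{j:\|y_j\|^2\le bn\}.$$
The variable $\|y_j\|^2$ is $\|w_j^*\|^2$ times an independent $\chi_n^2$, and $\mathbb P(\|w_j^*\|\le1)\to1/2$. Cramér's theorem gives
$$\mathbb P(j\in S)\ge\exp\big(-\tfrac n2(b-1-\log b)-o(n)\big).$$
We have $-\log b=\log(1+\sigma^{-2})$ and $1-b=b/\sigma^2$. Since $|S|$ is binomial, there is a constant $c>0$ such that, with probability tending to one,
$$|S|\ge\exp\Big(\frac{bn}{2\sigma^2}+cn\Big). \tag{6}$$

**Step 2: the other solutions interpolate each of these datasets.** We use the half-space argument of [23]. Fix $j$, and condition on $X_j$ and on all pairs $(y_i,\|w_i\|)$. Suppose that $j\in S$, and that (6) and the first bound of (5) hold, together with the second bound for $X_j$.

The points $p_i=X_jw_i$ for $i\in S\setminus\{j\}$ are independent and have densities on $\mathbb R^n$. For every unit vector $\alpha$,
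$$\mathbb P\big(\langle\alpha,p_i-y_j\rangle>0\big)\ \ge\ \mathbb P\Big(\sqrt d\,(\hat w_i)_1>(1+O(\rho))\frac{\sqrt{bn}}\sigma\Big)\ \ge\ \tau,$$
where $\tau=\exp\big(-\frac{bn}{2\sigma^2}-o(n)\big)$. For the last inequality, write $\hat w_i=g/\|g\|$. Then use the Gaussian tail of $g_1$ and the bound $\mathbb P(\|g\|>(1+\rho)\sqrt d)\le e^{-\sqrt{nd}/2}$.

If $y_j\notin\operatorname{conv}\{p_i\}$, the vectors $p_i-y_j$ generate a proper cone, which almost surely has full dimension. This cone has a facet. So some hyperplane through $y_j$ and $n-1$ of the points has no point in one of its two open sides. The probability of this is at most
$$2m^{n-1}(1-\tau)^{|S|-n}\le\exp\big(O(n^2)-e^{cn-o(n)}\big).$$
Take a union bound over $j$. With probability tending to one, every $j\in S$ has a point
$$\bar w_j\in\operatorname{conv}\{w_i:i\in S\setminus\{j\}\}\quad\text{with}\quad X_j\bar w_j=y_j.$$
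By (5), $\langle\bar w_j,\hat w_j\rangle=o(1)$, whereas $\langle w_j,\hat w_j\rangle=\sigma+o(1)$. Thus $\bar w_j\ne w_j$.

**Step 3: conclusion.** Given a quasi-convex $R$, choose $j\in S$ with the largest value of $R(w_j)$. Then $R(\bar w_j)\le R(w_j)$, so $w_j$ is not the unique minimizer. ∎

### A.7 Proof of Corollary 1

The solutions are independent $\mathcal N(0,I/d)$ vectors. They are independent of the features and almost surely in general position. Propositions 1 and 3 give the two existence claims. Proposition 4 gives the non-existence claim for quasi-convex functions.

For the remaining claim, keep the first $m=\lceil(4/3+\varepsilon)n\rceil$ datasets. Since $d/m\to\infty$, all singular values of $B=(w_1,\dots,w_m)$ tend to $1$ in probability. Apply Proposition 2 with the standard basis as $(f_j)$, with $\beta=o(1)$ and with $t=2\sqrt{\log n}$. ∎

### A.8 Proof of Proposition 5

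**Part 1.** Given $X_j$ and the other tasks, $y_j$ has a density on $\mathbb R^n$. It almost surely avoids the span of the $m-1<n$ vectors $X_jw_i$, $i\ne j$. Hence there is $v_j\in V_j$ with $\langle v_j,w_j\rangle=1$ and $\langle v_j,w_i\rangle=0$ for $i\ne j$.

Let $V$ and $W$ have columns $v_j$ and $w_j$, so that $V^\top W=I$. The matrix
$$M=VV^\top+(I-VW^\top)(I-WV^\top)$$
is positive semidefinite and satisfies $MW=V$. If $x^\top Mx=0$, then $V^\top x=0$ and $x=WV^\top x=0$. So $M\succ0$, and Lemma 3(a) applies.

**Part 2.** Write (1) as $w_i=\pi_iw_i^*+\sigma\zeta_i$. The $\zeta_i$ are independent, nonzero and rotation invariant, and $\zeta_i$ is independent of $X_j$ for $i\ne j$. So for each $j$, the $n$ vectors $X_j\zeta_i$ with $i\ne j$ almost surely form a basis.

For large $\sigma$ we can therefore write $y_j=X_j\sum_{i\ne j}a_{ji}w_i$, and $a_{ji}\to0$ as $\sigma\to\infty$. Eventually $\sum_i|a_{ji}|<1$ for every $j$. Given a norm $N$, choose $j$ with the largest value of $N(w_j)$. Then $\sum_{i\neq j}a_{ji}w_i$ interpolates dataset $j$ and has smaller norm than $w_j$.

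**Part 3.** Take $v_j=X_j^\top y_j/\|y_j\|^2$, which is the direction used in the experiments of [5]. Then $v_j\in V_j$ and $\langle v_j,w_j\rangle=1$.

Except with probability $Ke^{-cn}$, we have $\|X_j\|_{\rm op}\le3\sqrt d$ and $\|y_j\|\ge\sqrt n/2$. In that case $\|v_j\|\le6\sqrt{d/n}$.

The direction $\hat v_j$ is uniform on the sphere and independent of $w_i$ for $i\ne j$. Therefore
$$\mathbb P\Big(|\langle\hat v_j,\hat w_i\rangle|\ge\frac{\sqrt{n/d}}{6\sigma}\Big)\le2e^{-n/(72\sigma^2)}.$$
Outside the union of these events, $\max_i\|w_i\|\le\sigma$ implies $|\langle v_j,w_i\rangle|<1$ for all $i\neq j$. Lemma 3(b) then applies with all weights equal to $1$. ∎

## B Main proofs for linear classification

### B.1 Proof of Proposition 6

Almost surely, a unique point $s_j$ of dataset $j$ attains the margin $\gamma_j=\min_x\langle w_j,x\rangle>0$.

Suppose that $N$ explains both datasets. Near $w_1/N(w_1)$, the function $\min_x\langle\cdot,x\rangle$ of the first dataset equals $\langle\cdot,s_1\rangle$. This linear function thus has a local maximum on the unit ball of $N$ at $w_1/N(w_1)$, and by convexity the maximum is global. The same holds for the second dataset. Hence
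$$\frac{|\langle w_2,s_1\rangle|}{N(w_2)}\le\frac{\gamma_1}{N(w_1)},\qquad\frac{|\langle w_1,s_2\rangle|}{N(w_1)}\le\frac{\gamma_2}{N(w_2)}.$$
It follows that $|\langle w_2,s_1\rangle|\le\gamma_1$ or $|\langle w_1,s_2\rangle|\le\gamma_2$.

Given $\gamma_1$, the variable $\langle w_2,s_1\rangle$ is Gaussian with variance $\sin^2\theta$. The first event therefore has probability at most $\sqrt{2/\pi}\,\mathbb E\gamma_1/\sin\theta$.

The margin $\gamma_1$ is the minimum of $n$ independent half-normal variables, each with hazard rate at least $\sqrt{2/\pi}$. So $\mathbb E\gamma_1\le\sqrt{\pi/2}/n$. The first event has probability at most $1/(n\sin\theta)$, and by symmetry so does the second. ∎

## C Additional proofs for linear regression

### C.1 Optimality certificates

Part (a) below is the condition used in [5]. Part (b) is a homogeneous form of Afriat's inequalities [17].

**Lemma 3.**

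*(a) For $M\succ0$, the norm $\sqrt{w^\top Mw}$ explains the datasets if and only if $Mw_j\in V_j$ for all $j$.*

*(b) Suppose that $c_j>0$ and $v_j\in V_j$ satisfy $\langle v_j,w_j\rangle=1$ and $c_i|\langle v_j,w_i\rangle|<c_j$ for all $i\ne j$. Then a norm explains the datasets.*

*Proof.* Part (a) is the Lagrange condition for a strictly convex quadratic.

For (b), let $\mathcal B$ be the convex hull of the points $\pm c_iw_i$ and a centered Euclidean ball of positive radius less than $\min_jc_j/\|v_j\|$. Let $N$ be the norm with unit ball $\mathcal B$. The functional $\langle v_j,\cdot\rangle$ attains its maximum $c_j$ on $\mathcal B$ only at $c_jw_j$. In particular $N(w_j)=1/c_j$.

If $X_jw=y_j$ and $N(w)\le1/c_j$, then $c_jw\in\mathcal B$ and $\langle v_j,c_jw\rangle=c_j$. Hence $w=w_j$. ∎

### C.2 Gaussian comparison with independent blocks

We use Gordon's inequality [11] in the following form. Let $\Phi_{Z,u}$ and $\Psi_{Z,u}$ be continuous centered Gaussian processes on a product of compact sets. Suppose that
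$$\mathbb E\,\Phi_{Z,u}\Phi_{Z',u'}\ge\mathbb E\,\Psi_{Z,u}\Psi_{Z',u'},$$
with equality when $Z=Z'$. Then for every $s$,
$$\mathbb P(\min_Z\max_u\Phi\ge s)\ge\mathbb P(\min_Z\max_u\Psi\ge s).$$
The processes in the next proof are those of [12, 13].

**Lemma 4.** *Let $C\subset\mathbb R^{r\times m}$ be a closed convex cone such that each column of $\Pi_CH$ has expected squared norm at most $\omega^2$. Let $\Gamma_1,\dots,\Gamma_m\in\mathbb R^{q\times r}$ be independent standard Gaussian matrices. With probability at least $1-3me^{-t^2/2}$,*
$$\sum_j\|\Gamma_jz_j\|\ge\big(\sqrt{q-1}-\omega-3t\big)\sum_j\|z_j\|\qquad\text{for all }Z\in C.$$

*Proof.* Let $Z\in C$ satisfy $\sum_j\|z_j\|=1$, and let $u_1,\dots,u_m\in\mathbb R^q$ be unit vectors. With independent standard Gaussian $\gamma_j\in\mathbb R$, $b_j\in\mathbb R^q$ and $H$, set
$$\Phi_{Z,u}=\sum_j\big(u_j^\top\Gamma_jz_j+\gamma_j\|z_j\|\big),\qquad\Psi_{Z,u}=\sum_j\|z_j\|\langle b_j,u_j\rangle-\langle H,Z\rangle .$$
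The difference of the covariances is
$$\sum_j\big(1-\langle u_j,u_j'\rangle\big)\big(\|z_j\|\|z_j'\|-\langle z_j,z_j'\rangle\big).$$
It is nonnegative and vanishes when $Z=Z'$, so Gordon's inequality applies.

By (2),
$$\min_Z\max_u\Psi\ge\min_j\big(\|b_j\|-\|(\Pi_CH)_j\|\big).$$
Both norms on the right are 1-Lipschitz functions of Gaussian vectors. Their means are at least $\sqrt{q-1}$ and at most $\omega$, respectively. So the right side is at least $\sqrt{q-1}-\omega-2t$ with probability at least $1-2me^{-t^2/2}$.

Finally, $\max_u\Phi_{Z,u}\le\sum_j\|\Gamma_jz_j\|+\max_j\gamma_j$, and $\max_j\gamma_j\le t$ with probability at least $1-me^{-t^2/2}$. ∎

### C.3 Statistical dimension of a Lyapunov cone

**Lemma 5.** *If $B\in\mathbb R^{r\times s}$ has rank $p$, then the cone $C=\{Z\in\mathbb R^{r\times s}:\operatorname{sym}(ZB^\top)\succeq0\}$ satisfies*
$$D(C)\le rs-\frac{p(r+1)}4.$$

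*Proof.* By orthogonal changes of basis, assume that $B$ has a positive diagonal $p\times p$ block $\Lambda$ in its upper left corner and zeros elsewhere. In the corresponding blocks, $Z\in C$ if and only if
$$Z_{21}=0\quad\text{and}\quad\operatorname{sym}(Z_{11}\Lambda)\succeq0.$$
The last $s-p$ columns are free and contribute $r(s-p)$ to $D(C)$.

The space $\mathbb R^{p\times p}$ is the orthogonal sum of $\{A\Lambda^{-1}:A^\top=-A\}$ and $\{M\Lambda:M^\top=M\}$. The first component of $Z_{11}$ is free and contributes $p(p-1)/2$. The second must lie in
$$C_1=\{M\Lambda:\ M=M^\top,\ \operatorname{sym}(M\Lambda^2)\succeq0\}.$$

Every such $M$ is positive semidefinite, by Lyapunov's classical argument: if $Mv=\mu v$, then
$$0\le v^\top\operatorname{sym}(M\Lambda^2)\,v=\mu\|\Lambda v\|^2.$$
So any two elements of $C_1$ satisfy
$$\langle M\Lambda,M'\Lambda\rangle=\operatorname{tr}\big(M'\operatorname{sym}(M\Lambda^2)\big)\ge0 .$$
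Thus $-C_1$ lies in the polar of $C_1$, taken inside a space of dimension $p(p+1)/2$. Since $D(-C_1)=D(C_1)$, we get $D(C_1)\le p(p+1)/4$.

Adding the three contributions and using $p\le r$,
$$D(C)\le r(s-p)+\frac{p(p-1)}2+\frac{p(p+1)}4=rs-\frac{p(4r-3p+1)}4\le rs-\frac{p(r+1)}4 .\qquad∎$$
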